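# Greedy Reconfiguration Planning: An Ω(log n / log log log n) Lower Bound for Adversarial Insertion Orders in General Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The database tuner UDO orders configurations for evaluation by inserting each one where it adds the least switching cost. For metric costs, this is the classical insertion heuristic for the traveling salesman problem. Its tours are within a factor $O(\log n)$ of optimal, and the worst published examples, from 1994, lose a factor $\Omega(\log n/\log\log n)$. We construct metric instances, with an adversarial insertion order, on which it loses a factor $\Omega(\log n/\log\log\log n)$. The bound holds for open plans as well as closed tours and for every tie-breaking rule. Hence, in general metrics, the logarithmic guarantee of Rosenkrantz, Stearns and Lewis is tight up to a factor $O(\log\log\log n)$.

## 1 Introduction

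We study the greedy planner of *UDO*, a system by Wang, Trummer and Basu that tunes databases through trial runs [10]. Switching between configurations is expensive, so UDO collects evaluation requests and reorders them. Its authors show that finding the best order is NP-hard. They solve small batches by integer programming and large ones greedily, and they compare the two planners by experiments. We ask how much an optimal planner can gain over the greedy one in the worst case.

For asymmetric costs, a short example gives a linear gap (Example 2.3). For metric costs, the question is an old one. Rosenkrantz, Stearns and Lewis showed that every insertion order yields a tour within a factor $\lceil\log n\rceil+1$ of optimal [9]. Azar [2] and Bafna, Kalyanasundaram and Pruhs [4] found orders that lose a factor $\Omega(\log n/\log\log n)$. To our knowledge, no larger lower bound has been shown in any metric space.

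We show that $\log n/\log\log n$ is not the right answer for general metrics. Our contributions are the following.

- We construct a gadget in which many parallel parts of a plan are lengthened at closely spaced distance scales and then made parallel again.
- We compose copies of the gadget into a metric instance and an insertion order on which greedy planning loses a factor $\Omega(\log n/\log\log\log n)$, regardless of tie-breaking.

We do not claim this bound for random orders, for Euclidean distances, or for weighted Hamming distances between index sets. A gap of $\log\log\log n$ to the upper bound remains.

Section 2 fixes the model, and Section 3 states the results. Section 4 defines the distances in the gadget, and Section 5 gives its insertion order. Section 6 proves the lower bound. Section 7 covers related work.

## 2 Formal Model

All logarithms are binary, and $t^+=\max\{t,0\}$.

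**Definition 2.1.** An **Instance** is a sequence of $n$ requests with a switching cost $\mathcal C(r,r')\ge0$ for each ordered pair. It is **Metric** if $\mathcal C$ is a metric. A **Plan** lists all requests, and its cost is the sum of the switching costs between consecutive entries. A **Tour** also pays for switching from the last entry to the first.

Finding a cheapest plan is the reconfiguration cost minimization problem of [10].

**Definition 2.2.** The **Greedy Planner** processes the requests in the given order. It inserts each into the current list at a position, possibly an end, that increases the cost least.

This is Algorithm 4 of [10], as described in the text of that paper. For tours, it is the insertion method of [9].

**Example 2.3.** Let requests be sets of indexes, with $\mathcal C(r,r')=|r'\setminus r|$. This is UDO's cost estimate for tables of equal size. Submit $U=\{\alpha,\beta,i_1,\dots,i_m\}$, then $X=\{\beta\}$, and then $Y_k=\{\gamma,i_1,\dots,i_k\}$ for $k=0,\dots,m$. The list starts as $(U,X)$. Placing $Y_k$ anywhere before $X$ costs at least two. Placing it directly after the previous request costs at most one. Hence $Y_m$ ends up after $X$, and the greedy plan costs at least $m+1=n-2$. The plan $(U,Y_m,\dots,Y_0,X)$ costs two.

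This example exploits that the first configuration is free. If its indexes are charged too, a plan costs half the length of the corresponding tour through the empty set in the Hamming metric. From now on, we consider only metric costs.

We first work with lists of locations in a metric space $(M,d)$, allowing repeated locations and ties. Section 6.2 removes both.

**Definition 2.4.** An **Edge** is a pair of consecutive list entries. The **Detour** of $x$ in an edge $\{p,q\}$ is
$$\Delta(x;p,q)=d(p,x)+d(x,q)-d(p,q).$$
Inserting $x$ into an edge is **Admissible** if no current edge offers a smaller detour. The sublist that grows out of an edge through insertions is its **Strand**.

Insertions with zero detour are always admissible.

**Definition 2.5.** A **Bundle** of width $s$ consists of $s$ edges that all join the same two distinct locations. Its length is the distance between those locations.

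## 3 Construction Overview

**Theorem 3.1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some metric instance with $n$ requests forces the greedy planner to pay at least*
$$c\,\frac{\log n}{\log\log\log n}$$
*times the optimum. This holds for plans and for tours, under every tie-breaking rule.*

The greedy planner pays $s$ times for a bundle of width $s$. A spanning tree pays only once. We therefore create wide bundles that make up a constant fraction of a spanning tree, using the following gadget.

**Theorem 3.2 (Gadget).** *Let $K\ge1$ be an integer, and let $B,Q$ be powers of two with $B\ge100K^2$ and $Q\ge B^K$. There is a finite metric space with rational distances, two terminals at distance $D>0$, and a spanning tree of length at most $(1+1/Q)D$, with the following property.*

*Let $1\le s\le KQ/2$. Start with a bundle of width $s$ between the terminals and one further edge between them, called idle. Some sequence of admissible insertions leaves the idle edge untouched and satisfies:*

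1. *Each strand receives at most $2Q^{20}$ insertions, each with detour below $D$.*
2. *At the end, some tree edges, of total length at least $D$, each carry a bundle of width $s$.*
3. *One further tree edge, the spike, has length at least $D/(8Q)$ and carries a bundle of width $2s$.*

*Each of these bundles is shorter than $D$.*

The idle edge stands for the rest of the plan. Applying the gadget for $O(Q)$ rounds doubles the width and adds $O(Q\log Q)$ to $\log n$. We can take $K=\Theta(\log s/\log\log s)$ and $Q=\Theta(s/K)$. Doubling the width then adds only $O(s\log\log s)$ to $\log n$.

Inside the gadget, the strands form $K$ classes. Each class sweeps along a line at its own scale, and consecutive scales differ only by the factor $B$. The strands of a class take turns receiving points, so their edges are much longer than their detours. A slight discount on those edge lengths keeps the points of later classes out of them. A final, very fine sweep makes the strands give up these discounts and run in parallel again.

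## 4 Defining Switching Costs

We fix $K,B,Q$ as in Theorem 3.2 and set
$$\delta=\frac4{QB},\quad \eta=(K+2)\delta,\quad \kappa=\frac1{2Q},\quad \lambda=Q^{-3},\quad \rho=Q^{-9},\quad \varepsilon=Q^{-20}.$$
For $0\le a\le K$, let $g_a=Q^{-6}B^{-a}$ and $\ell_a=Qg_a$. The assumptions give
$$Q\ge100K^2,\quad \delta\ge4Q^{-2},\quad \eta\le\kappa/4,\quad g_K\ge Q^{-7},\quad \ell_1\le Q^{-5},\quad \delta\rho^2\ge4\varepsilon .$$

### 4.1 Distances on the Line

For $t\in[0,1]$, define
$$\psi(t)=(t-\rho)^++\sum_{a=1}^K\min\Big\{1,\frac{(t-\ell_a+g_a)^+}{g_a}\Big\},\qquad \sigma(t)=\delta t\,\psi(t),\qquad \varphi(t)=t-\sigma(t).$$
For $x,y\in[0,1]$, let $d(x,y)=\varphi(|x-y|)$. Thus $\sigma$ is the discount. We call the intervals $(\ell_a-g_a,\ell_a)$, for $1\le a\le K$, **Ramps**. They are disjoint and lie in $(\rho,\lambda)$.

**Lemma 4.1.**

*(a) The function $\sigma$ vanishes on $[0,\rho]$ and satisfies $\sigma(t)\le\eta t$ and $\sigma(1)\ge\delta$. Except at finitely many points, $\sigma'\le\eta$ off the ramps, $\sigma'\le\eta+4/B\le1/4$ on them, and $\sigma'\ge\delta\rho$ on $(\rho,1)$.*

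*(b) The function $\varphi$ is increasing, $\varphi(t)\ge t/2$, and $d$ is a metric. If $x\notin[u,v]$, then $\Delta(x;u,v)\ge\min\{d(x,u),d(x,v)\}$.*

*(c) If $u\le x\le v-\rho$, then $\Delta(x;u,v)\ge\delta(x-u)(v-x)$.*

*(d) If $v-u=\ell_a$ with $a\ge1$, and $|x-u|,|x-v|\ge r$ for some $0<r\le g_a$, then $\Delta(x;u,v)\ge4r/B$.*

*Proof.* We have $\sigma'=\delta\psi+\delta t\psi'$, $0\le\psi\le K+1$ and $\psi(1)\ge1$. The term $t\psi'$ is at most $1$ off the ramps, at most $1+Q$ on them, and at least $\rho$ for $t>\rho$. This gives (a).

By (a), $\varphi$ is increasing and $\varphi(t)\ge t/2$. As $\varphi(t)/t$ is nonincreasing, $\varphi$ is subadditive. Hence $d$ is a metric. If $x\notin[u,v]$, its distance to the farther endpoint is at least $d(u,v)$. This gives (b).

For $x\in[u,v]$, write $t_1=x-u$ and $t_2=v-x$. Then
$$\Delta(x;u,v)=\delta\sum_{i=1,2}t_i\big(\psi(t_1+t_2)-\psi(t_i)\big).$$
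Both terms are nonnegative. If $t_2\ge\rho$, the second difference is at least $t_1$, which gives (c). In case (d), both differences are at least $r/g_a$, so the detour is at least $\delta\ell_ar/g_a=4r/B$. For $x\notin[u,v]$, (d) follows from (b). ∎

In particular, (c) implies
$$\Delta(x;0,1)\ge\delta\lambda/2\ge g_0\qquad\text{for all }x\in[\lambda,1-\lambda].\tag{1}$$

The next definition describes how a strand advances along the line.

**Definition 4.2.** A **Track** with **Price** $\pi>0$ consists of points $x_0<\dots<x_m$ in $[0,1]$ and weights $w_0\ge\dots\ge w_m>0$ such that:

- **(T1)** $w_k+w_m\ge d(x_k,x_m)$ for all $k$, with equality for $k=0$.
- **(T2)** $d(x_j,x_k)+w_k-w_j\ge\pi$ for all $j<k$, with equality if $k=j+1<m$.

We will realize the weights as distances to an additional point.

### 4.2 Coarse Tracks

For $1\le a\le K$, the **Coarse Points** of class $a$ are
$$X_a=\{ig_a\in[\lambda,1-\lambda]:\ i\in\mathbb Z,\ B/4\le (i\bmod B)<3B/4\}.$$
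Every point of $X_a$ differs by at least $g_{a-1}/4$ from every multiple of $g_{a-1}$, and hence from every point of an earlier class.

Since $B$ divides $Q$, the residue $i\bmod Q$ splits $X_a$ into $Q/2$ arithmetic progressions with difference $\ell_a$. Consider one of them, $x_0<\dots<x_{m-1}$, and put $x_m=1$. Both $x_0$ and $1-x_{m-1}$ lie in $[\lambda,2\lambda]$. We call the pairs $\{x_k,x_{k+1}\}$ with $k+1<m$ **Pieces**. Different pieces, over all classes, have different right endpoints. So there are at most $Q^7$ pieces.

Let $\pi_a=\kappa\ell_a-\sigma(\ell_a)$, so that $3\eta\ell_a\le\pi_a\le g_a/2$. Define weights by
$$w_k-w_{k+1}=d(x_k,x_{k+1})-\pi_a\quad(0\le k<m),\qquad w_0+w_m=d(x_0,1).$$
Finally, let
$$H=\frac{\kappa-\sigma(1)}2\in\Big[\frac3{16Q},\frac1{4Q}\Big],\qquad W(x)=H+(1-\kappa)(1-x).$$

**Lemma 4.3.** *These points and weights form a track with price $\pi_a$, called a coarse track. Equality in (T2) also holds for $k=j+1=m$. Moreover, $|w_k-W(x_k)|\le2\lambda$ for all $k$.*

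*Proof.* Let $e_k=w_k-W(x_k)$. For $k+1<m$, we have $w_k-w_{k+1}=(1-\kappa)\ell_a$. Hence $e_0=\dots=e_{m-1}$. Using $W(0)+W(1)=d(0,1)$, we obtain
$$e_0-e_m=(w_{m-1}-w_m)-(W(x_{m-1})-W(1)),$$
$$e_0+e_m=(W(0)-W(x_0))-(d(0,1)-d(x_0,1)).$$
Each right-hand side is a difference of two numbers in $[0,2\lambda]$. Thus $|e_k|\le2\lambda$ for all $k$, and $w_m>0$. The weights decrease because $d(x_k,x_{k+1})\ge\ell_a/2>\pi_a$.

For $k<m$, the interval $[1-x_k,1-x_0]$ meets no ramp. Therefore
$$w_k+w_m-d(x_k,1)=k\kappa\ell_a-\big(\sigma(1-x_0)-\sigma(1-x_k)\big)\ge k(\kappa-\eta)\ell_a\ge0 .$$
This proves (T1).

The left-hand side of (T2) equals $(k-j)\pi_a-G$, where
$$G=\sigma(x_k-x_j)-\sum_{i=j}^{k-1}\sigma(x_{i+1}-x_i).$$

- If $k=j+1$, then $G=0$.
- If $j+2\le k<m$, then $G\le\eta(k-j)\ell_a\le2\eta(k-j-1)\ell_a$.
- If $k=m$, then $G\le\sigma(1-x_j)-\sigma(1-x_{m-1})\le\eta(k-j-1)\ell_a$.

In all cases, $G\le(k-j-1)\pi_a$. ∎

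### 4.3 Fine Tracks

Next, we give each piece a track of its own. Different tracks must use different interior points. This is the step that needs $B$ to grow like $K^2$.

**Lemma 4.4.** *Every piece $\{u,v\}$ with $u<v$ has a track $u=x_0<\dots<x_m=v$ with price $\varepsilon$ and $w_m=\varepsilon$, called a fine track, such that:*

*(a) $x_{k+1}-x_k\le\rho$ for $k+1<m$, and $v-x_{m-1}\le2\rho$.*

*(b) The interior points of all fine tracks, called fine points, are pairwise distinct odd multiples of $\varepsilon$.*

*Proof.* Let $\ell=v-u$ and $m=\lfloor\sigma(\ell)/\varepsilon\rfloor+1$. For $0\le j<m$, let $\tau_j\in[u,v-\rho]$ be the unique solution of
$$\sigma(v-\tau_j)=\sigma(\ell)-j\varepsilon .$$
By Lemma 4.1(a), each window $(\tau_{j-1},\tau_j]$ has length between $4\varepsilon$ and $\varepsilon/(\delta\rho)\le\rho/4$. Likewise, $v-\tau_{m-1}\le5\rho/4$. We will pick $x_j$ from the $j$-th window, which guarantees (a).

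*Choosing the points.* For $x\in[0,1]$, let $R(x)$ be the sum of $\sigma'(v-x)$ over all pieces with $u<x<v$. There are at most $KQ/2$ such pieces, one per coarse track.

Suppose $v-x$ lies in ramp $a$. Then the piece is longer than $\ell_a-g_a$, so its class is at most $a$. Hence $v$ is a multiple of $g_a$ in a given open interval of length $g_a$. This determines the piece. So at most $K$ terms of $R(x)$ come from ramps, and for almost all $x$,
$$R(x)\le\frac{KQ}2\eta+\frac{4K}B=\frac{2K(K+4)}B\le\frac14 .$$

Take any $N$ windows, from any pieces, and let $U$ be their union. The term $\sigma'(v-x)$ of a piece integrates to $\varepsilon$ over each of its windows, and those windows are disjoint. Thus $N\varepsilon\le\int_UR\le|U|/4$.

Each component of $U$ is a half-open interval of some length $L\ge4\varepsilon$. It contains at least $\lfloor L/(2\varepsilon)\rfloor\ge L/(4\varepsilon)$ odd multiples of $\varepsilon$. Hence any $N$ windows together contain at least $N$ odd multiples. By Hall's theorem [6], the windows have distinct representatives. This gives (b).

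*Choosing the weights.* Let $w_m=\varepsilon$. For $k<m$, let
$$w_k=\varphi(\ell)-(x_k-u)+(k-1)\varepsilon=d(x_k,v)-\varepsilon+\theta_k,$$
where $\theta_k=\sigma(v-x_k)-\sigma(\ell)+k\varepsilon$. By the choice of $x_k$, we have $\theta_0=0$ and $0\le\theta_k\le\varepsilon$. This gives (T1). The weights are nonincreasing because $x_{k+1}-x_k\ge\varepsilon$ and $w_{m-1}\ge\rho-\varepsilon\ge\varepsilon$.

It remains to bound the left-hand side of (T2).

- If $k=m$, it equals $2\varepsilon-\theta_j\ge\varepsilon$.
- If $k<m$ and $x_k-x_j\le\rho$, it equals $(k-j)\varepsilon$. This includes the case $k=j+1<m$.
- Otherwise, it equals $\Delta(x_k;x_j,v)+\theta_k-\theta_j\ge\delta\rho^2-\varepsilon\ge\varepsilon$, by Lemma 4.1(c). ∎

### 4.4 Assembling the Metric

Let $h=H-10\lambda\in[1/(8Q),1/(4Q)]$. We form a weighted graph with four kinds of vertices.

- The **Line Vertices** are the multiples of $\varepsilon$ in $[0,1]$. Any two, $x$ and $y$, are linked with length $d(x,y)$.
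- Each track has an **Anchor** $z$, linked to each of its points $x_k$ with length $w_k$.
- Each coarse track has two **Midpoints**, a left one for the pair $\{0,x_0\}$ and a right one for $\{x_{m-1},1\}$. The midpoint for $\{u,v\}$ is linked to $u$ and to $v$ with length $d(u,v)/2$.
- The **Hub** $o$ is linked to the vertex $1$ with length $h$. It is linked to each coarse anchor with length $w_m-h\in[8\lambda,12\lambda]$.

The gadget is the shortest-path metric of this graph. Its terminals are $0$ and $1$, and all distances are rational. The next lemma justifies calling this metric $d$ as well.

**Lemma 4.5.** *The shortest-path metric agrees with $d$ on line vertices. For each line vertex $x$ and each anchor $z$,*
$$d(x,z)=\min_k\big(d(x,x_k)+w_k\big),\qquad d(x,o)\ge d(1,o)=h.$$
*For each coarse anchor, $d(o,z)=w_m-h$.*

*Proof.* Take a shortest path from a line vertex to a vertex other than $o$, and suppose it passes through $o$. If one of the two neighbors of $o$ on the path is $1$, the other is a coarse anchor. The direct link between them has the same length.

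Otherwise, the path contains a segment $x,z,o,z'$, where $z,z'$ are coarse anchors and $x$ lies on the track of $z$. By Lemma 4.3, this segment has length at least $W(x)+14\lambda$. The track of $z'$ has a point $x'$ with $|x-x'|\le2\lambda$. The walk $x,x',z'$ has length at most $W(x)+6\lambda$, a contradiction.

So we can avoid the hub. Each interior anchor or midpoint then lies between two line vertices and can be skipped without increasing the length. For anchors, this holds because
$$w_j+w_k\ge w_j+w_m\ge d(x_j,x_m)\ge d(x_j,x_k)\qquad(j\le k).$$
This proves the claims about distances from line vertices to line vertices and anchors.

A path from a line vertex to $o$ ends with the link from $1$ or visits a coarse anchor. In both cases, its length is at least $h$. Finally, for a coarse anchor, $w_m=d(1,z)\le h+d(o,z)$. So the link from $o$ to $z$ is a shortest path. ∎

We call an edge $\{x_k,z\}$ with $k<m$, between a track point and the anchor of that track, **Active**.

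**Lemma 4.6.** *Let $z$ be the anchor of a track with price $\pi$.*

*(a) We have $d(x_k,z)=w_k$ and $\Delta(z;x_0,x_m)=0$. Also, $\Delta(x_{k+1};x_k,z)=\pi$ for $k+1<m$. On coarse tracks, this holds for $k+1=m$ too.*

*(b) Every line vertex $x$ satisfies $\Delta(x;x_k,z)\ge\min\{\pi,d(x,x_k)\}$.*

*(c) Let $y$ be the midpoint for $\{u,v\}$, and let $p,q\ne y$. Then*
$$\Delta(y;p,q)\ge\min\big\{d(u,v),\ \max\{\Delta(u;p,q),\Delta(v;p,q)\}\big\}.$$

*Proof.* Part (a) follows from Lemma 4.5, monotonicity of the weights, (T1), (T2) and Lemma 4.3.

For (b), the detour equals $d(x_k,x)+d(x,x_j)+w_j-w_k$ for some $j$. If $j>k$, this is at least $\pi$ by the triangle inequality and (T2). If $j\le k$, it is at least $d(x_k,x)$.

For (c), consider shortest paths from $y$ to $p$ and to $q$. If both start with the same link, the detour is at least $d(u,v)$. Otherwise, they combine into a walk from $p$ to $q$ that visits both $u$ and $v$. ∎

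**Definition 4.7.** An edge $\{p,q\}$ is **Parked** at $p$ if $d(x,q)\ge d(p,q)$ for all line vertices $x$. In that case, $\Delta(x;p,q)\ge d(x,p)$ for all line vertices $x$.

By Lemmas 4.5 and 4.6(a), the following edges are parked. We use the term only for them.

- An edge between a midpoint and one of its two neighbors is parked at the neighbor.
- The edge $\{x_m,z\}$ of any track is parked at $x_m$.
- The edge $\{1,o\}$ is parked at $1$.
- The edge $\{o,z\}$, for a coarse anchor $z$, is parked at $o$.

Each of these edges is parked at $0$, at $1$, at $o$, or at a coarse point.

## 5 Ordering Requests

We first assume $s=KQ/2$ and assign one strand to each coarse track. Algorithm 1 gives the insertion order.

**Algorithm 1: Insertions in one gadget.**

```
Input:  KQ/2 edges {0,1}, one per coarse track, and an idle edge {0,1}
 1  for a = 1, ..., K do
      // Bring the strands of class a onto the line
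 2    for each track of class a do
 3      insert its left midpoint y into its edge {0,1}
 4      insert x_0 into {y,1}
 5    for each track of class a, insert its anchor z into {x_0,1}
      // Coarse sweep
 6    for each remaining point x_{k+1} of X_a, from left to right, do
 7      insert x_{k+1} into the edge {x_k,z} of its track
      // Route the strands over the spike
 8    for each track of class a do
 9      insert its right midpoint y' into {x_{m-1},z}
10      insert 1 into {y',z}, then insert o into both edges {1,z}
    // Fine sweep
11  for each piece, insert the anchor of its fine track into it
12  for each fine point x_{k+1}, from left to right, do
13    insert x_{k+1} into the edge {x_k,z} of its track
14  subdivide each edge {x_k,x_{k+1}} created in Line 13
      at all line vertices between its endpoints
```

**Lemma 5.1.** *All insertions of Algorithm 1 are admissible and have detour at most $\lambda/4$.*

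*Proof.* Lines 5 and 11 have zero detour by Lemma 4.6(a). Lines 4 and 10 have zero detour because $y,x_0,1$ and $y',1,o,z$ are shortest paths. Line 14 has zero detour because $\varphi(t)=t$ for $t\le\rho$.

Before checking the other four lines, consider a midpoint for $\{u,v\}$ that is about to be inserted. We have $d(u,v)\ge\lambda/2$. In a parked edge, $u$ or $v$ has detour at least $d(u,v)/2$. In a piece, both terminals have detour at least $\lambda/2$ by Lemma 4.1(b), and one of $u,v$ is a terminal. Lemma 4.6(c) therefore shows:

(∗) *The midpoint has detour at least $\lambda/4$ in every current edge that is parked or is a piece.*

*Line 3.* The detour is $\Delta(x_0;0,1)\le\sigma(1)-\sigma(1-x_0)\le2\eta\lambda\le\lambda/4$. Apart from those covered by (∗), the other current edges are of two kinds.

- Copies of $\{0,1\}$ offer the same detour.
- In an edge $\{x_0',1\}$ of the same class, the vertex $0$ has detour at least $\lambda/2$. By Lemma 4.6(c), so does $y$.

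*Line 7.* The new point $x$ has detour $\pi_a\le g_a/2$. Its distance to $0$, $1$, $o$ and every previously inserted coarse point is at least $g_a/2$. The other current edges are as follows.

- Copies of $\{0,1\}$ offer at least $g_0$, by (1).
- Parked edges offer at least $g_a/2$.
- Active edges all belong to class $a$. They offer at least $\pi_a$, by Lemma 4.6(b).
- Pieces of class $a$ lie to the left of $x$. They offer at least $g_a/2$, by Lemma 4.1(b).
- Pieces of earlier classes offer at least $g_a$, by Lemma 4.1(d) with $r=g_{a-1}/4$.

*Line 9.* The detour is $d(x_{m-1},1)+w_m-w_{m-1}=\pi_a\le\lambda/4$. Apart from those covered by (∗), the other current edges are copies of $\{0,1\}$ and the last active edges of class $a$. In the former, $x_{m-1}$ has detour at least $g_0$, by (1). In the latter, the vertex $1$ has detour $\pi_a$, by Lemma 4.6(a). By Lemma 4.6(c), $y'$ has detour at least $\pi_a$ in both.

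*Line 13.* The new point $x$ has detour $\varepsilon$. Coarse points are even multiples of $\varepsilon$, so Lemma 4.4(b) shows that $x$ is not yet in the list. Its distance to $o$ and to every line vertex in the list is at least $\varepsilon$. The other current edges are of four kinds, and each offers at least $\varepsilon$.

- For the idle edge, this follows from (1).
- For parked edges, it follows from Definition 4.7.
- For active edges, which now all belong to fine tracks, it follows from Lemma 4.6(b).
- Edges between line vertices created earlier in this sweep lie to the left of $x$, so Lemma 4.1(b) applies. ∎

*Proof of Theorem 3.2.* We have $D=1-\sigma(1)$, so $1-1/(8Q)\le D\le1-\delta$. If $s<KQ/2$, we omit some strands together with their insertions. This only removes competing edges, so the other insertions remain admissible.

Each strand receives at most $Q^{20}$ line vertices and at most $Q^7+5$ other entries. Together with Lemma 5.1, this gives Property 1.

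Call a pair of consecutive line vertices a cell. The spanning tree consists of all cells, all links at the hub, one link per midpoint, and the link of length $\varepsilon$ from each fine anchor to its last track point. Its length is at most
$$1+\frac1{4Q}+\frac{KQ}2(12\lambda+2\lambda)+Q^7\varepsilon\ \le\ 1+\frac1{2Q}\ \le\ \Big(1+\frac1Q\Big)D .$$

Consider the cells in $[2\lambda,1-2\lambda]$ that lie in the last interval $[x_{m-1},x_m]$ of no fine track. After Line 14, each is an edge of every strand. By Lemma 4.4(a), their total length is at least
$$1-4\lambda-2\rho Q^7\ge1-4Q^{-2}\ge1-\delta\ge D .$$
This gives Property 2.

Every strand ends with $1,o,z,o,1$. Hence $\{1,o\}$ carries a bundle of width $2s$ and length $h\ge D/(8Q)$, which gives Property 3. Finally, $\varepsilon<D$ and $h<D$. ∎

## 6 Theoretical Analysis

We now compose gadgets and turn the resulting sequence of insertions into an instance.

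### 6.1 Composing Gadgets

Suppose the current list contains a bundle between $p$ and $q$. To *apply* the gadget, we scale a fresh copy so that its terminals are at distance $d(p,q)$, identify them with $p$ and $q$, and take shortest paths in the union. This preserves distances within both spaces. In particular, earlier insertions stay admissible.

**Lemma 6.1.** *The insertions of an applied gadget are admissible with respect to the entire list.*

*Proof.* Let $x$ belong to the gadget, and let $\{u,v\}$ be an edge outside of its strands. Shortest paths from $x$ to $u$ and to $v$ pass through terminals.

If they use different terminals, then $\Delta(x;u,v)\ge\Delta(x;p,q)$ by the triangle inequality. If both use the same one, say $p$, then $\Delta(x;u,v)\ge2d(x,p)\ge\Delta(x;p,q)$. So no outside edge offers less than the idle edge. ∎

We start with the list $(-1,2)$ on the real line. We insert $0$ and $1$ with zero detour to obtain $(-1,0,1,2)$. From now on, the closing pair $\{-1,2\}$ also counts as an edge. It is never used, and Lemma 6.1 covers it. The three unit segments form a spanning tree. The middle one carries a bundle of width one and length $\Lambda_0=1$.

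We proceed in stages $j=1,\dots,J$. Let $B_j$ be the least power of two that is at least $100j^2$, and let
$$K_j=\max\{1,\lfloor j/(2\log B_j)\rfloor\}.$$
Let $Q_j$ be the least power of two that is at least $\max\{B_j^{K_j},2^j/K_j\}$. Theorem 3.2 applies to these parameters with $s=2^{j-1}$.

Stage $j$ starts from bundles of width $2^{j-1}$ on distinct tree edges, with total length $\Lambda_{j-1}$. It runs for $16Q_j$ rounds. In each round, we apply the gadget to every current bundle, one after the other, and replace the corresponding tree edge by the tree of the gadget. The bundles from Property 2 are current in the next round. The spikes are set aside. All spikes of the stage, with total length $\Lambda_j$, form the input of the next stage.

**Lemma 6.2.** *After $J\ge1$ stages, $\Lambda_J\ge2$, the list costs at least $2^J\Lambda_J$, and the spanning tree has length at most $16\Lambda_J$. The number $N_J$ of list entries satisfies $\log N_J=O(2^J\log(J+1))$.*

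*Proof.* By Property 2, the current bundles have total length at least $\Lambda_{j-1}$ in every round of stage $j$. By Property 3,
$$\Lambda_j\ge16Q_j\cdot\frac{\Lambda_{j-1}}{8Q_j}=2\Lambda_{j-1}.$$
The spikes of the last stage have width $2^J$, which gives the cost bound.

Applying the gadget to a bundle of length $L$ lengthens the tree by at most $L/Q_j$. This is at most eight times the length of the new spike. Since $\Lambda_j\le2(\Lambda_j-\Lambda_{j-1})$, the final tree has length at most
$$3+8\sum_{j=1}^J\Lambda_j\le3+16(\Lambda_J-1)\le16\Lambda_J .$$

For large $j$, we have $B_j^{K_j}\le2^{j/2}\le2^j/K_j$. Hence $Q_j=O(2^j\log(j+1)/j)$ and $\log Q_j=O(j)$. By Property 1, a round multiplies the number of edges by at most $3Q_j^{20}$. Therefore
$$\log N_J\le2+\sum_{j=1}^J16Q_j\log(3Q_j^{20})=O\big(2^J\log(J+1)\big).\qquad∎$$

### 6.2 Ratio of the Greedy Planner

*Proof of Theorem 3.1.* By Lemma 6.2, there is a constant $A\ge1$ with $\log N_J\le A2^J\log(J+1)$ for all $J\ge1$. Given a large $n$, choose the largest $J$ with $A2^J\log(J+1)\le\log n$. Then $J\le\log\log n$, and maximality gives
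$$2^J>\frac{\log n}{2A\log(J+2)}=\Omega\Big(\frac{\log n}{\log\log\log n}\Big).$$
Run $J$ stages. Then insert copies of the location $0$, with zero detour, until the list has $n$ entries.

Treat every entry as a separate request, ordered by insertion time. For distinct requests, let $\chi(r,r')=1$ if they are consecutive in the list at some time, and $\chi(r,r')=2$ otherwise. Let $\chi(r,r)=0$. Then $\chi$ is a metric, and so is
$$\mathcal C=d+\chi/n .$$

We claim that the greedy planner reproduces our list under $\mathcal C$, up to reversal. Suppose it has done so before request $r$, which we inserted between $u$ and $v$. The $\chi$-detour of that insertion is one.

Any edge with a different pair of requests has an endpoint outside $\{u,v\}$. That endpoint is never adjacent to $r$, because an insertion never makes two older requests adjacent. So the $\chi$-detour in that edge is at least two. By admissibility, its $d$-detour is at least ours. The edge is therefore strictly worse under $\mathcal C$.

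For plans, we must also consider the two ends of the list, located at $-1$ and $2$. Placing $r$ there costs at least one under both $d$ and $\chi$. All bundles have length at most one, so all our $d$-detours are below one. The ends are strictly worse as well. This proves the claim, for every tie-breaking rule.

The greedy plan and the greedy tour thus cost at least $2^J\Lambda_J$. Walking around the spanning tree and taking shortcuts yields a tour of $\mathcal C$-cost at most $32\Lambda_J+2\le33\Lambda_J$. The optimal plan costs no more than that. Both ratios are at least $2^J/33$. ∎

All costs are rational and can be scaled to integers. Mapping each request $r$ to the vector $(\mathcal C(r,r'))_{r'}$ is the standard isometric embedding into the maximum norm. Hence the bound also holds for configurations with $n$ integer parameters, where a switch costs as much as its largest parameter change.

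## 7 Related Work

The planner and its objective come from UDO [10], which gives no approximation bound for it. The logarithmic guarantee for insertion methods is due to Rosenkrantz, Stearns and Lewis [9]. They also show that nearest and cheapest insertion, which choose their own order, produce tours within a factor two of optimal. For metric tours, Theorem 3.1 thus measures what can be lost by taking requests in the order given.

The closest earlier results are the $\Omega(\log n/\log\log n)$ bounds of Azar [2] and of Bafna, Kalyanasundaram and Pruhs [4]. They hold in the Euclidean plane. Our bound is larger by a factor of order $\log\log n/\log\log\log n$ but uses a general metric. In their 2026 account of online tours, Azar, Panigrahi and Vardi [3] still refer to [2] for lower bounds on greedy insertion.

Two ingredients of our proof are borrowed. Presenting rows of points of increasing density is the idea behind the planar examples and behind the online Steiner tree bound of Alon and Azar [1]. Replacing edges recursively by a gadget follows the diamond construction of Imase and Waxman [8]. What we add is the interleaving of many strands at closely spaced scales, together with the fine sweep that restores the bundles.

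For other tour heuristics, logarithmic ratios are known to be tight. Examples are the nearest neighbor rule [7, 9] and the greedy edge algorithm [5]. Those heuristics never remove an edge, whereas insertion does, and their lower bounds do not transfer.

## 8 Conclusion

We showed that greedy insertion can lose a factor $\Omega(\log n/\log\log\log n)$ on general metrics when the order of requests is adversarial. The triple logarithm arises because the ratio $B$ between consecutive scales grows with the number $K$ of classes. Whether it can be removed remains open.
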